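# A Short Proof of the Implicit Bias of Gradient Descent for Temporal Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network (RNN) can be exact on all sequences of the training length and still err on longer ones. Cohen-Karlik, Ben David, Cohen and Globerson (2022) showed that gradient descent avoids this outcome for linear RNNs with a memoryless teacher: if it starts from symmetric weights and converges to a minimizer, that minimizer is exact at every length. Their proof computes the gradient of the loss and diagonalizes the learned transition matrix. We prove the full theorem in two short paragraphs that do neither. The weights stay symmetric because transposing the network leaves the loss unchanged. At symmetric weights, one of the quantities set to zero by the loss is a squared norm, and its vanishing erases all memory. A few more lines handle teachers with memory.

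## 1 INTRODUCTION

An over-parametrized model can fit its training data in many ways, and the preference of an optimizer among these fits is called its implicit bias. For recurrent models, this preference decides what happens on sequences longer than those used in training. A model that remains correct on such sequences is said to extrapolate.

Cohen-Karlik et al. (2022) studied this question for a linear RNN with transition matrix $A$, input weights $B$ and output weights $C$, trained to imitate a memoryless teacher. They exhibited minimizers of the loss that fail to extrapolate. Their main result (Theorem 6.1 there) is that, for training length at least three, gradient descent (GD) cannot converge to such a minimizer if initially $A=A^\top$ and $B=C^\top$.

Here we give a simpler proof of that theorem. We keep their plan, which is to show that GD preserves symmetry and that symmetric minimizers extrapolate, and we replace the argument for each part by one identity. The first is

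$$CA^jB=B^\top (A^\top)^jC^\top ,$$

which holds for all weights and removes the need to compute any gradient. The second is

$$CA^2B=\|AB\|^2,$$

which holds for symmetric weights and removes the need for the spectral theorem. Beyond these, the proof uses only the chain rule. It invokes no result from earlier papers.

Section 2 reviews the existing proofs and the origins of our tools, and Section 3 fixes the setting. Section 4 contains the theorem and its proof. Section 5 applies the argument to teachers with memory, and Section 6 concludes. Vector inputs and outputs are treated in Appendix A.

## 2 RELATED WORK

The closest work is the original proof of Cohen-Karlik et al. (2022). It derives formulas for the gradients with respect to $A$, $B$ and $C$, the first of which is a double sum of matrix products. It then compares the updates of $B$ and $C$, and pairs terms of the double sum to see that the update of $A$ is symmetric. Finally, it diagonalizes $A$ and establishes a "complementary slackness" relation between the eigenvalues of $A$ and the coordinates of $B$ in the eigenbasis.

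Cohen-Karlik et al. (2023) extended the result to teachers with memory. They work with gradient flow and make $A$ symmetric by parametrization, so only $B=C^\top$ has to be preserved. They attribute its preservation to the symmetric roles of $B$ and $C$ in the loss. This anticipates part of our first step, but does not address an unconstrained $A$, which the 2022 theorem requires. Their second step diagonalizes $A$, reads the impulse response as the moments of a random variable, and imports a uniqueness theorem for moments. For a teacher of width one, they note that a zero-variance argument suffices. In the memoryless case, our second identity is a coordinate-free form of that argument and of complementary slackness.

Our tools are standard. The map $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ is the duality of linear systems theory (Kalman, 1960). That the gradient of an invariant function is tangent to the fixed set of an isometry is the idea behind the principle of symmetric criticality (Palais, 1979). Its consequences for training neural networks are developed by Şimşek et al. (2021), Chen et al. (2023, Theorem 3.1) and Ziyin (2023). Testing moments against the square of a polynomial, as we do in Section 5, is classical in the truncated moment problem (see Curto and Fialkow, 1991). Our contribution is to observe that these tools replace all the computations in the original proof.

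Later studies of implicit bias in linear recurrent models concern specially chosen training examples (Slutzky et al., 2024), margin maximization (Katzhendler et al., 2026) and large step sizes (Kamber and Parhi, 2026). We are not aware of an earlier proof of the 2022 theorem that avoids both the gradient formulas and diagonalization.

## 3 LINEAR RECURRENT NEURAL NETWORKS

We adopt the setting of Cohen-Karlik et al. (2022). A linear RNN of width $d$ has weights $\theta=(A,B,C)$, where $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times 1}$ and $C\in\mathbb R^{1\times d}$. We regard $\theta$ as a vector in the Euclidean space $\mathbb R^{d^2+2d}$, and call it ***symmetric*** if $A=A^\top$ and $B=C^\top$.

On real inputs $x_1,x_2,\dots$, the network starts from $s_0=0$ and computes states $s_n=As_{n-1}+Bx_n$ and outputs $\hat y_n=Cs_n$. Thus

$$\hat y_n=\sum_{j=0}^{n-1}CA^jB\,x_{n-j}. \tag{1}$$

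The sequence $(CA^jB)_{j\ge0}$ is the impulse response.

A ***memoryless*** teacher outputs $y_n=w^*x_n$ for a fixed $w^*\in\mathbb R$. Training uses random sequences $\mathbf x$ of length $k$ with $\mathbb E[\mathbf x\mathbf x^\top]=I_k$. For such inputs, the mean square of a linear form is the sum of the squares of its coefficients. By Equation (1), the population loss $\frac12\mathbb E[(\hat y_k-y_k)^2]$ is therefore

$$\mathcal L(\theta)=\frac12(CB-w^*)^2+\frac12\sum_{j=1}^{k-1}(CA^jB)^2. \tag{2}$$

Its minimum is zero, attained for example at $A=0$, $B=e_1$, $C=w^*e_1^\top$. GD with step sizes $\eta_t$ is the iteration

$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t),$$

in which all entries of $A$, $B$ and $C$ are free parameters.

The network ***extrapolates*** if $\hat y_n=y_n$ for every length $n$ and every input sequence.

## 4 IMPLICIT BIAS OF GRADIENT DESCENT

Theorem 4.1 below is Theorem 6.1 of Cohen-Karlik et al. (2022). The original is stated for $d\ge k$, the regime in which non-extrapolating minimizers exist. The proof has no need for this restriction, so we allow any width, as well as any step sizes.

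**Theorem 4.1.** *Let $k>2$ and $w^*>0$. If GD starts from symmetric weights and converges to a minimizer of the loss in Equation (2), then this minimizer extrapolates.*

*Proof.* Let $T(A,B,C)=(A^\top,C^\top,B^\top)$. This map permutes the coordinates of $\theta$, so it is linear and orthogonal, and its fixed points are exactly the symmetric weights. A scalar equals its transpose, so $CA^jB=B^\top(A^\top)^jC^\top$ for all $j$, and hence $\mathcal L(\theta)=\mathcal L(T\theta)$ for all $\theta$. The chain rule gives $\nabla\mathcal L(\theta)=T^\top\nabla\mathcal L(T\theta)$, that is, $T\nabla\mathcal L(\theta)=\nabla\mathcal L(T\theta)$. Thus $T\theta_t=\theta_t$ implies

$$T\theta_{t+1}=T\theta_t-\eta_t\nabla\mathcal L(T\theta_t)=\theta_{t+1}.$$

All iterates are therefore symmetric, and so is their limit $(A,B,C)$.

The limit has zero loss, so $CB=w^*$ and, since $k>2$,

$$0=CA^2B=B^\top A^\top AB=\|AB\|^2 .$$

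Hence $AB=0$. Every term with $j\ge1$ in Equation (1) vanishes, leaving $\hat y_n=w^*x_n$ for all $n$. ∎

The conclusion $AB=0$ describes how the learned network works. Each input is written into the state along the direction $B$, and the next application of $A$ erases it, so that $s_n=Bx_n$ at all times. It also recovers complementary slackness: if $v$ is an eigenvector of $A$ with eigenvalue $\lambda$, then $\lambda\,v^\top B=v^\top AB=0$.

**Remark 4.2.** Cohen-Karlik et al. (2022) also note a variant with $w^*<0$, initialized with $A=A^\top$ and $B=-C^\top$. It follows in the same way from the orthogonal map $T(A,B,C)=(A^\top,-C^\top,-B^\top)$, at whose fixed points $CA^2B=-\|AB\|^2$.

## 5 THE PROOF EXTENDS TO TEACHERS WITH MEMORY

Section 4 completed the proof of the main theorem. We now show that the same argument gives the GD counterpart of the exact extrapolation theorem of Cohen-Karlik et al. (2023), without diagonalization or a uniqueness theorem for moments.

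Let the teacher be a linear RNN $(A_*,B_*,C_*)$ of width $d_*$. As in Section 3, the population loss is

$$\mathcal L(\theta)=\frac12\sum_{j=0}^{k-1}\big(CA^jB-C_*A_*^jB_*\big)^2. \tag{3}$$

**Theorem 5.1.** *Let $k>2d_*$. If GD on the loss in Equation (3) starts from symmetric weights and converges to a point of zero loss, then this point extrapolates.*

*Proof.* The loss again depends on $\theta$ only through the numbers $CA^jB$. The first paragraph of the proof of Theorem 4.1 therefore shows that the limit $(A,B,C)$ is symmetric. Zero loss gives

$$Cf(A)B=C_*f(A_*)B_* \tag{4}$$

for every real polynomial $f$ of degree at most $2d_*$. Let $p$ be the characteristic polynomial of $A_*$. It has degree $d_*$, and $p(A_*)=0$ by the Cayley–Hamilton theorem. Taking $f=p^2$ yields

$$\|p(A)B\|^2=Cp(A)^2B=C_*p(A_*)^2B_*=0,$$

so $p(A)B=0$. For any $j\ge0$, write $z^j=q(z)p(z)+r(z)$ with $\deg r<d_*$. Applying Equation (4) to $r$, we obtain

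$$CA^jB=Cr(A)B=C_*r(A_*)B_*=C_*A_*^jB_* .$$

By Equation (1), student and teacher agree on all inputs. ∎

A memoryless teacher has $d_*=1$, $A_*=0$ and $p(z)=z$, which returns us to Theorem 4.1.

## 6 CONCLUSIONS

The extrapolation theorem of Cohen-Karlik et al. (2022) rests on two facts: a GD step commutes with transposition of the network, and a network equal to its own transpose satisfies $CA^2B=\|AB\|^2$. The first fact holds for any differentiable loss that depends only on the scalar impulse response, which explains why the form of the gradient plays no role. Like the original, our theorem assumes symmetric initialization and convergence to a minimizer. We have not addressed when this convergence occurs.

## A Multiple Input Multiple Output

The supplement of Cohen-Karlik et al. (2022) extends the theorem to inputs and outputs in $\mathbb R^m$. Here $B\in\mathbb R^{d\times m}$, $C\in\mathbb R^{m\times d}$, the teacher is $y_n=W^*x_n$ with $W^*$ symmetric, and the loss is

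$$\mathcal L(\theta)=\frac12\|CB-W^*\|_F^2+\frac12\sum_{j=1}^{k-1}\|CA^jB\|_F^2 .$$

Suppose that $k>2$ and that GD converges from symmetric weights to a point of zero loss. The map $T(A,B,C)=(A^\top,C^\top,B^\top)$ is still a permutation of coordinates, and it replaces each matrix $CA^jB$ by its transpose. Transposition fixes $W^*$ and preserves the Frobenius norm, so $\mathcal L(T\theta)=\mathcal L(\theta)$. As in the proof of Theorem 4.1, the limit is symmetric.

Zero loss gives $CB=W^*$ and $\|AB\|_F^2=\operatorname{tr}(CA^2B)=0$. Hence $AB=0$, and Equation (1) reduces to $\hat y_n=W^*x_n$ for all $n$. ∎
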